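# A WINNER-TAKE-ALL NETWORK FOR NOISE-FREE RANDOM DOT STEREOGRAMS, WITH A SHARP THRESHOLD FOR EXACT RECOVERY OF RECTILINEAR SCENES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Marroquin proved that a Winner-take-all network solves a random dot stereogram on its non-occluded regions, provided that no dense cluster of false matches lies along a depth boundary. The probability of this proviso decays exponentially with the length of the boundaries. We give a new network of binary cells, with nearest neighbour connections and a fixed rule, that needs no such proviso.

Consider noise-free stereograms with independent dots and a fixed number of disparities. Let $P$ be the length of the depth boundaries and $e^{-h}$ the probability of the commonest dot colour. For every scene, the network mislabels $O(P)$ sites on average, and with high probability its outputs at $N$ given sites are final after $(1+o(1))h^{-1}\log P+O(\sqrt{\log N})$ iterations. If the boundaries are axis-parallel and their features have size at least $h^{-1}(\log P+5\log\log P)$, then with high probability every site is labelled correctly, including the occluded ones. In the worst case over scenes, no method improves the leading term of this threshold or the order of the error, and no deterministic nearest neighbour network improves the term $h^{-1}\log P$ or the order of the term $\sqrt{\log N}$.

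## 1. Introduction.

This paper is concerned with what a network of simple, locally connected cells can be proved to compute from a random dot stereogram.

Our starting point is the convergence theorem of Marroquin [Ma1, Theorem 1]. Its hypothesis is a condition on the dots themselves, and a stereogram with long depth boundaries almost never satisfies it. We replace this theorem by one that places no condition on the realized dots and recovers the occluded areas as well. We also prove lower bounds that match it. Our bounds on time and on the number of errors apply to regions of any shape. Exact recovery is proved for rectilinear scenes, such as the usual floating squares and stepped pyramids. The two images are assumed throughout to be free of noise.

We begin by fixing the model.

## 2. The Problem.

The sites are the points of $\mathbb Z^2$, with unit vectors $e_1,e_2$. We write $B(x,r)=\{y:|y-x|_\infty\le r\}$. The disparities are $Q=\{0,\dots,m-1\}$, with $m\ge2$.

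A *scene* is a function $f:\mathbb Z^2\to Q$, in left eye coordinates. A *discontinuity* is a pair of horizontally or vertically adjacent sites at which $f$ differs. A site $x$ is *occluded* if

$$f(x+ke_1)+k\le f(x)\quad\text{for some }k\ge1,\tag{1}$$

and *visible* otherwise. Only $k<m$ can occur in (1). The *partner* of a visible site is the point $x+f(x)e_1$ of the right image. Along a row, the partners of the visible sites are strictly increasing. This is the usual ordering model of occlusion.

Let $\pi$ be a distribution on a finite set of colours, and put

$$q=\max_a\pi(a)<1,\qquad h=\log(1/q).$$

A *stereogram* of $f$ is a random pair of images $L,R$ such that:

a) Each image by itself consists of independent dots with law $\pi$.

b) The pairs formed by a row of $L$ and the same row of $R$ are independent for different rows.

c) $L(x)=R(x+f(x)e_1)$ at every visible $x$.

In the *standard* stereogram, one draws $R$, copies its dots to the visible sites of $L$, and fills the occluded sites with fresh independent dots.

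The problem is to compute $f$ from the array of matches: $C^0_{x,d}=1$ if $L(x)=R(x+de_1)$, and $C^0_{x,d}=0$ otherwise. Our networks have an output cell $C_{x,d}$ for each site and disparity. The site $x$ is *right* if $C_{x,f(x)}$ is its only output cell that is on, and *wrong* otherwise. The letter $M$ denotes constants that depend only on $m$ and $q$.

## 3. Earlier Networks.

The linear threshold network of Marr and Poggio [MP1] is supported by experiments and by an approximate probabilistic analysis [MP2]. Marroquin ([Ma1]; see also [Ma2]) obtained a convergence theorem by changing the rule. Let $N_x$ be the set of eight neighbours of $x$, and let $\alpha>8$. His network starts from $C^0$ and iterates

$$C_{x,d}(t+1)=\begin{cases}C^0_{x,d},&\text{if }d\text{ maximizes }\alpha C^0_{x,d}+\sum_{y\in N_x}C_{y,d}(t),\\0,&\text{otherwise.}\end{cases}\tag{2}$$

Let $V_d$ be the set of visible sites with disparity $d$, and let $H_d=\{x:C^0_{x,d}=1\}$. In our notation, his hypothesis is

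$$|N_x\cap V_d|>|N_x\cap H_{d'}|\quad\text{whenever }x\in V_d\cap H_{d'},\ d'\ne d,\ N_x\not\subseteq V_d.\tag{3}$$

Under (3), the visible sites become right in the time needed to erode the largest cluster of false matches.

Condition (3) fails at a visible boundary site if all the dots read in its $3\times3$ neighbourhood have one colour. In a standard stereogram this has probability bounded away from zero, independently for well separated sites. So the probability of (3) is exponentially small in the number of such sites.

The rule (2) itself also fails. Take fair binary dots, $m=2$, and a square at disparity $0$ on a background at disparity $1$. A visible site $y$ matches both disparities exactly when $R(y)=R(y+e_1)$. With probability $2^{-9}$, this happens at the upper right corner of the square and at none of its eight neighbours. The corner is then lost for ever, by five votes to three. With $k$ separated squares, however large, (2) is exact with probability at most $(1-2^{-9})^k$.

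Later work has treated the ambiguity by adapting the matching window [BVZ], by declining to match doubtful points [S1], [SAM], or by using the geometry of occlusion [BM], [GLY], [WZ]. We know of no earlier threshold for exact recovery of the disparity map, and of no earlier matching bounds on the time a network needs for it.

Several of our ingredients are old. The Winner-take-all output stage is Marroquin's. The elimination of unsupported hypotheses is discrete relaxation, or arc consistency [RHZ], [Mac]. The relation between a jump in disparity and the width of its occluded strip is used in [BM] and [GLY]. The logarithmic scale comes from the law of the longest run [ER], and the lower bounds use the hypercube method familiar in image reconstruction [KT].

## 4. A Network of Competing Hypotheses.

In our network, each disparity at $x$ is supported by hypotheses about the nearby boundary. A hypothesis is switched off when a contradiction reaches it, and the disparity whose support lasts longest wins. Some definitions are needed.

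1. A *template* is a scene of the form
$$g(y)=\lambda([y_1\ge v_1],[y_2\ge v_2]),$$
where $\lambda:\{0,1\}^2\to Q$, the point $v\in\mathbb Z^2$ is its *vertex*, and $[\cdot]$ is an indicator. We regard $\lambda$ and $v$ as part of the template. Templates include constants, straight edges, corners and junctions.

2. A template $g$ *matches* at $y$ if $y$ is occluded for $g$, or if $C^0_{y,g(y)}=1$.

3. Let $\langle k\rangle$ be the point of $[-2m,m]$ nearest to $k$. The *state* of $g$ at $y$ is
$$\sigma=(\lambda,i,j)=(\lambda,\langle y_1-v_1\rangle,[y_2\ge v_2]).$$
There are $2(3m+1)m^4$ states. The state determines the disparity $d(\sigma)=\lambda([i\ge0],j)$. It also determines whether $y$ is occluded, which by (1) happens exactly when $0<-i\le\lambda(0,j)-\lambda(1,j)$. In the latter case we call $\sigma$ occluded.

4. For $e\in\{\pm e_1,\pm e_2\}$, the state $\sigma'$ *follows* $\sigma$ in direction $e$ if some template has state $\sigma$ at $0$ and $\sigma'$ at $e$.

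5. A scene is *$\ell$-regular* if it agrees with some template on each $\ell\times\ell$ square of sites. Examples are scenes made of disjoint or nested rectangles, with sides at least $\ell$ and outlines more than $\ell$ apart.

Each site has a binary cell $S_{x,\sigma}$ for every state. Initially, $S_{x,\sigma}$ is on if $\sigma$ is occluded or $C^0_{x,d(\sigma)}=1$, and all output cells are on. The synchronous rule is

$$S_{x,\sigma}(t+1)=S_{x,\sigma}(t)\prod_{e}\ \max_{\sigma'\text{ follows }\sigma\text{ in direction }e}S_{x+e,\sigma'}(t),\tag{4}$$

$$C_{x,d}(t+1)=\begin{cases}C_{x,d}(t),&\text{if }u_{x,d}(t)=\max_{d'}u_{x,d'}(t),\\0,&\text{otherwise,}\end{cases}\tag{5}$$

where $u_{x,d}(t)=\max\{S_{x,\sigma}(t):d(\sigma)=d\}$. The rule depends only on $m$.

**Theorem 1:** Let $P\ge1$, and run (4)–(5) on a stereogram of a scene $f$ with at most $P$ discontinuities. No cell changes state more than once, so there are no limit cycles. Moreover:

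(i) Fix $\delta>0$, and let $\Omega$ be a set of $N$ sites. With probability tending to $1$ as $N\to\infty$, uniformly in $f$, $P$ and $\Omega$, no output cell in $\Omega$ changes after
$$(1+\delta)\frac{\log P}{h}+2\sqrt{\frac{\log N}{h}}+3m+3$$
iterations.

(ii) The expected number of sites of $\mathbb Z^2$ that are wrong in the limit is at most $MP$.

(iii) If $f$ is $\ell$-regular, then with probability at least $1-MP\ell^4q^\ell$ every site, visible or occluded, is right in the limit. This probability tends to $1$ if $P\to\infty$ and $\ell\ge(\log P+5\log\log P)/h$.

We prepare the proof with five lemmas. Let $A_x(t)=\{d:u_{x,d}(t)=1\}$. By (4), this set can only shrink. Hence (5) has two consequences:

- If $|A_x(t)|\le1$, the output at $x$ is final from time $t+1$ on.
- If $A_x(t)=\{f(x)\}$, then $x$ is right from time $t+1$ on.

### 4.1. What a Surviving Cell Certifies.

By translation we may take $x=0$. For a template $g$ with vertex $v$, put $\epsilon_i=1$ if $v_i\le0$, and $\epsilon_i=-1$ otherwise. Then

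$$g(k,r)=g(k,0)\ \text{ if }\epsilon_2r\ge0,\qquad g(k,r)=g(0,r)\ \text{ if }\epsilon_1k\ge0.\tag{6}$$

Define
$$W_t(g)=\{y:\ |y|_1\le t,\ \text{and either }\epsilon_2y_2\ge0\text{ or }\epsilon_1y_1\ge-m\}.$$

**Lemma 1:** Let $t\ge m$.

a) If a template $g$ matches at every $y$ with $|y|_1\le t$, then $g(0)\in A_0(t)$.

b) There is a fixed set $G_t$ of at most $\kappa(t)=12m^4t^2$ templates with the following property. Whenever $d\in A_0(t)$, some $g\in G_t$ with $g(0)=d$ matches throughout $W_t(g)$.

Proof:

a) By induction on $n\le t$, the cell for the state of $g$ at $y$ is on at time $n$ whenever $|y|_1\le t-n$.

b) Suppose that $S_{z,\sigma}(n)=1$, and let $e$ be $e_1$ or $e_2$. Using (4) repeatedly in the directions $e$ and $-e$, choose states $\sigma_k$ for $|k|\le n$, with $\sigma_0=\sigma$, such that consecutive states follow one another and $S_{z+ke,\sigma_k}(n-|k|)=1$.

These are the states of a single template along the line. Indeed, on a vertical line $\lambda$ and $i$ are constant and $j$ is nondecreasing. On a horizontal line $\lambda$ and $j$ are constant, and $i$ rises by one at each step, except that it may wait at $-2m$ and it stops at $m$.

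Now let $S_{0,\sigma}(t)=1$, with $\sigma=(\lambda,i,j)$ and $d(\sigma)=d$. Apply the observation to the row through $0$ to obtain an abscissa $v_1$, and to the column through $0$ to obtain an ordinate $v_2$. Let $g$ be the template $(\lambda,v)$. At each site $y$ of this row or column with $|y|_1\le t$, the cell for the state of $g$ is on at time $t-|y|_1$. Take $(k,r)\in W_t(g)$.

Suppose first that $\epsilon_2r\ge0$. The state of $g$ at $(k,0)$ is followed only by itself in direction $\epsilon_2e_2$. Its cell at $(k,r)$ is therefore on at time $t-|k|-|r|$, and hence at time $0$. So $g$ matches at $(k,r)$.

Suppose next that $\epsilon_1k\ge-m$. Apply the observation to the row through $(0,r)$, with $n=t-|r|$. We obtain a template that matches at $(k,r)$ and has the same state as $g$ at $(0,r)$. Its abscissa $v_1'$ satisfies $\langle-v_1'\rangle=\langle-v_1\rangle$. There are three possibilities:

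- $v_1'=v_1$.
- $v_1,v_1'\ge2m$, in which case $k\le m$.
- $v_1,v_1'\le-m$, in which case $k\ge-m$.

In each case the two templates give $(k,r)$ the same disparity and the same visibility. So $g$ matches there.

Finally, move $v$ to the nearest point of $[-t,t+m]\times[-t,t+1]$. This changes neither the signs $\epsilon_i$ nor the disparities and visibilities on $\{|y|_1\le t\}$. The number of templates with such a vertex is $m^4(2t+m+1)(2t+2)\le\kappa(t)$. ■

### 4.2. The Cost of a Disagreement.

For a finite set $D$ of sites, let $D^+=\{y+ke_1:y\in D,\ |k|\le m\}$. Define the *weight* $w(D)$ by adding $\max(1,n-2m)$ for each row that contains $n\ge1$ sites of $D$.

**Lemma 2:** Let the templates $g,g'$ differ at every site of $D$. In a stereogram of any scene, the probability that both match throughout $D^+$ is at most $q^{w(D)}$.

Proof:

Rows are independent, so we may suppose that $D$ consists of $n$ sites of one row. We identify the sites of this row with integers.

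A template has fewer than $m$ occluded sites in a row. So at least $n-2m$ sites of $D$ are visible for both templates. At each of them, a double match forces
$$R(y+g(y))=R(y+g'(y)).$$
The partial map $y+g(y)\mapsto y+g'(y)$ is strictly increasing and has no fixed point. These equations therefore link the dots of $R$ in disjoint paths. A path with $p$ links has a single colour with probability $\sum_a\pi(a)^{p+1}\le q^p$. This gives the bound $q^{n-2m}$. It also gives the bound $q$ if some site of $D$ is visible for both templates.

It remains to prove the bound $q$ when a site of $D$, say $0$, is occluded for one template, say $g$. Then $g$ equals $b$ to the left of some $v$ and equals $c$ from $v$ on, with $0<v\le b-c$. The sites
$$y_-=v-(b-c)-1,\qquad y_+=v$$
lie in $[-m,m]$ and are visible for $g$. Their partners are $z=v+c-1$ and $z+1$, which lie in $[0,m-1]$.

If $g'$ is nondecreasing on the row, all its sites are visible, and it differs from $g$ at $y_-$ or at $y_+$. Two distinct dots of $R$ are then forced to be equal.

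Otherwise $g'$ jumps down, and every point of the right row is a partner for $g'$. Let $y',y''\in[-m,m]$ be the visible sites of $g'$ with partners $z,z+1$. Suppose that $(y',y'')=(y_-,y_+)$. Then $g'$ jumps from $b$ to $c$ at some $v'\le v$, and the visibility of $y_-$ gives $v'\ge v$. So $g'=g$ on the row, a contradiction. Hence two distinct sites of $L$ share a partner, and their dots are forced to be equal.

In either case the probability is at most $\sum_a\pi(a)^2\le q$. ■

The next lemma finds many disagreements between a function of one coordinate and a function of the other.

**Lemma 3:** Let $I\subseteq[-s,s]$ be an interval of integers containing $0$. Let $F:I\to Q$ have at most one jump, and let $F':\{0,\dots,s\}\to Q$ satisfy $F'(0)\ne F(0)$. Then there is a set $E$ of at least $|I|-1$ pairs $(k,r)$ with
$$k\in I,\qquad r\ge0,\qquad |k|+r\le s,\qquad F(k)\ne F'(r).$$
At most two lines $r=\text{const}$, and at most one line $k=\text{const}$, contain more than one point of $E$.

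Proof:

Let $J=\{k\in I:F(k)=F'(0)\}$. Since $F$ has at most one jump, $J$ lies strictly on one side of $0$. Let $r_0$ be the least $r$ with $F'(r)\ne F'(0)$, or $s+1$ if there is none. Take
$$E=\big((I\setminus J)\times\{0\}\big)\ \cup\ \big(\{0\}\times[1,r_0-1]\big)\ \cup\ \big(\{k\in J:|k|\le s-r_0\}\times\{r_0\}\big).$$
The third set omits at most $r_0$ elements of $J$, and the second has $r_0-1$ points. So $|E|\ge|I|-1$. The other assertions follow from the form of $E$. ■

We place $E$ in the lattice by $(k,r)\mapsto(k,\pm r)$ or by $(k,r)\mapsto(\pm r,k)$. In both cases at most two rows contain more than one site of the image $D$. Thus

$$w(D)\ge|I|-1-4m.\tag{7}$$

If $s=t-m$, then also $D^+\subseteq\{|y|_1\le t\}$.

**Lemma 4:** For every scene, every $x$ and every $t\ge m$,
$$\Pr(|A_x(t)|\ge2)\le\kappa(t)^2q^{t-5m}.$$

Proof:

Take $x=0$ and $s=t-m$. Fix $g,g'\in G_t$ with $g(0)\ne g'(0)$, and let their signs be $\epsilon_i,\epsilon_i'$. Apply Lemma 3 with
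$$I=\epsilon_1'\cdot[0,s],\qquad F(k)=g(k,0),\qquad F'(r)=g'(0,\epsilon_2r),$$
and let $D=\{(k,\epsilon_2r):(k,r)\in E\}$. By (6), the two templates differ throughout $D$.

The sites of $D^+$ satisfy $\epsilon_2y_2\ge0$ and $\epsilon_1'y_1\ge-m$, so $D^+\subseteq W_t(g)\cap W_t(g')$. By (7), $w(D)\ge t-5m$. Apply Lemma 2, sum over the pairs $g,g'$, and use Lemma 1(b). ■

**Lemma 5:** Let $t\ge3m$. Suppose that $f$ agrees on $B(x,t+m)$ with a template $f^*$ whose vertex is $v^*$, and put $a=|v^*-x|_\infty$. Then

$$\Pr(A_x(t)\ne\{f(x)\})\le\kappa(t)\,q^{\,t+\min(a,t)-7m}.\tag{8}$$

If $f$ is constant on $B(x,t+m)$, then also

$$\Pr(A_x(t)\ne\{f(x)\})\le\kappa(t)\,q^{(t-3m)^2/2}.\tag{9}$$

Proof:

Take $x=0$ and $s=t-m$. By (1), $f$ and $f^*$ have the same occluded sites in $B(0,t)$. So $f^*$ always matches on that box, and $f(0)\in A_0(t)$ by Lemma 1(a).

Fix $g\in G_t$ with $g(0)\ne f(0)$. By Lemmas 1(b) and 2, it suffices to find a set $D$ of the required weight on which $g\ne f^*$, with $D^+\subseteq W_t(g)$.

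Suppose that $|v_1^*|=a$. Let $I$ consist of the $k\in[-s,s]$ with $[k\ge v_1^*]=[0\ge v_1^*]$. Then $|I|\ge s+\min(a,s)$, and $f^*(k,r)=f^*(0,r)$ for $k\in I$. Apply Lemma 3 to $F(k)=g(k,0)$ and $F'(r)=f^*(0,\epsilon_2r)$, and place $E$ by $(k,r)\mapsto(k,\epsilon_2r)$. Then $D^+$ lies in the half plane $\epsilon_2y_2\ge0$.

Otherwise $|v_2^*|=a$. Define $I$ in the same way from $v_2^*$. Apply Lemma 3 to $F(k)=g(0,k)$ and $F'(r)=f^*(\epsilon_1r,0)$, and place $E$ by $(k,r)\mapsto(\epsilon_1r,k)$. Then $D^+$ lies in the half plane $\epsilon_1y_1\ge-m$.

In both cases $D^+\subseteq W_t(g)$, and $g\ne f^*$ on $D$ by (6). By (7),
$$w(D)\ge s+\min(a,s)-1-4m\ge t+\min(a,t)-7m,$$
which proves (8).

For (9), take $D=\{(\epsilon_1k,\epsilon_2r):k,r\ge0,\ k+r\le s\}$. On this triangle $g=g(0)\ne f^*$. Its rows have $1,\dots,s+1$ sites, so its weight is at least $1+2+\dots+(s+1-2m)\ge(t-3m)^2/2$. ■

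### 4.3. Proof of Theorem 1.

The rules (4) and (5) never switch a cell on, which gives the first assertion.

Let $r(x)$ be the largest $r$ such that $f$ is constant on $B(x,r)$. A box on which $f$ is not constant contains a discontinuity, so

$$|\{x:r(x)<r\}|\le P(2r+1)^2.\tag{10}$$

(i) Put
$$t_0=\Big\lceil2\sqrt{(\log N)/h}\,\Big\rceil+3m,\qquad t_1=t_0+\lceil(1+\delta)(\log P)/h\rceil.$$
Use (9) at time $t_0$ for the sites of $\Omega$ with $r(x)\ge t_0+m$. Use Lemma 4 at time $t_1$ for the others. The probability that $|A_x(t_1)|\ge2$ for some $x\in\Omega$ is then at most
$$\frac{\kappa(t_0)}{N}+P(2t_0+2m+1)^2\kappa(t_1)^2q^{t_1-5m}.$$
We have $Pq^{t_1}\le P^{-\delta}q^{t_0}$, and $P^{-\delta}(1+\log P)^4$ is bounded. So the second term is $O(t_0^6q^{t_0})$, uniformly in $P$. Both terms tend to zero. Outside this event, the outputs in $\Omega$ are final at time $t_1+1$.

(ii) If $f$ is constant, (9) with $t\to\infty$ shows that almost surely no site is wrong. Otherwise every $r(x)$ is finite. For $\rho\ge4m$, apply (9) with $t=r(x)-m$ and use (10):

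$$\sum_{x:\,r(x)\ge\rho}\Pr(x\text{ is wrong})\le P\sum_{r\ge\rho}(2r+3)^2\kappa(r)q^{(r-4m)^2/2}\le MPq^\rho.\tag{11}$$

Take $\rho=4m$. By (10), at most $P(8m+1)^2$ sites remain.

(iii) We may assume $\ell\ge8m+3$, by enlarging $M$. We claim that at every site $x$, Lemma 5 applies with some $t\le\ell$ and $a$ such that

$$t+\min(a,t)\ge\ell-2m-3.\tag{12}$$

Note that (12) implies $t\ge3m$. Let $n=\lfloor(\ell-1)/2\rfloor$. On $B(x,n)$, the scene agrees with a template $(\lambda,v)$.

Suppose that on this box $f$ depends on at most one coordinate. Then we may choose the template so that its vertex is as far away as we wish in the other coordinate. With $t=n-m$, the left side of (12) is $2n-2m\ge\ell-2m-2$.

Suppose instead that $f$ depends on both coordinates there. Then the block $K=\{v_1-1,v_1\}\times\{v_2-1,v_2\}$ lies in the box, and $f$ depends on both coordinates on $K$. Any template that agrees with $f$ on $K$ must therefore have vertex $v$ and labels $\lambda$. By regularity, $f$ agrees with $(\lambda,v)$ on every $\ell\times\ell$ square containing $K$, and hence on $B(v,\ell-2)$. Put $a=|v-x|_\infty\le n$ and $t=\ell-2-a-m$. Then $B(x,t+m)\subseteq B(v,\ell-2)$. Also $t+a=\ell-m-2$ and $2t\ge\ell-2m-3$. This proves the claim.

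By (8) and (12), each site is wrong with probability at most $\kappa(\ell)q^{\ell-9m-3}$. Use this bound for the at most $P(2\ell+1)^2$ sites with $r(x)<\ell$, and use (11) with $\rho=\ell$ for the rest. The total is at most $MP\ell^4q^\ell$.

Since $\ell^4q^\ell$ decreases for large $\ell$, the total is $O(1/\log P)$ when $\ell\ge(\log P+5\log\log P)/h$. ■

Remarks:

1. The outputs in $\Omega$ at time $t$ depend only on the cells within distance $t$ of $\Omega$. A finite array with a margin as wide as the bound in (i) therefore suffices.

2. Part (i) concerns the output cells. The cells $S_{x,\sigma}$ may continue to switch off later, without affecting the answer.

3. The price of the improvement is the number of cells per site. It is $O(m^5)$, against $m$ for (2), though still independent of the size of the image.

Taking $t=r-m$ in (8) gives a local guarantee for scenes that are regular only in places.

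**Corollary 1:** If $f$ agrees with a template on $B(x,r)$, where $r\ge4m$, then $x$ is wrong in the limit with probability at most $Mr^2q^r$, whatever the scene is elsewhere. ■

## 5. Limits on All Methods.

We now show that each part of Theorem 1 is sharp in the worst case. By a *local network* we mean any deterministic synchronous network, with any number of states, in which each site communicates with its eight neighbours and $x$ receives the dots $L(x),R(x),\dots,R(x+(m-1)e_1)$.

**Theorem 2:** Consider standard stereograms, and fix $0<\delta<1$.

(i) Let $P\to\infty$ and $1\le\ell\le(\log P-2\log\log P)/h$. For any estimator, there are $\ell$-regular scenes with at most $P$ discontinuities that it recovers exactly with probability tending to $0$.

(ii) For any estimator and $P\ge6$, there is a scene with at most $P$ discontinuities on which the expected number of wrong sites is at least $P/M$.

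(iii) Let $P\to\infty$, $\ell=\lceil2(\log P)/h\rceil$ and $t\le(1-\delta)(\log P)/h$. For any local network, there are $\ell$-regular scenes with at most $P$ discontinuities, and squares $\Omega$ of $O(P\log P)$ sites, such that all of $\Omega$ is right at time $t$ with probability tending to $0$.

(iv) Let $\Omega$ be a square of $N\to\infty$ sites, and $t\le\frac{1-\delta}{2}\sqrt{(\log N)/h}$. For any local network, there are constant scenes for which all of $\Omega$ is right at time $t$ with probability tending to $0$.

Proof:

On a background at disparity $1$, place $k=\lfloor P/(4\ell+2)\rfloor$ rectangles at disparity $0$, in a square array with gaps of at least $3\ell$. Rectangle $i$ has width $\ell$ and height $\ell+\theta_i$. The $\theta_i$ are independent fair bits, each deciding whether an extra top row is present. All these scenes are $\ell$-regular and have at most $P$ discontinuities. They fit in a square of $O(k\ell^2)$ sites.

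Number the sites of the optional row of rectangle $i$ from $1$ to $\ell$, and call the first of them $x_i$. Then $f(x_i)=1-\theta_i$. Let *block* $i$ consist of the dots $L(0),\dots,L(\ell)$ and $R(1),\dots,R(\ell+1)$ of this row.

- If $\theta_i=0$, then $L(y)=R(y+1)$ for $0\le y\le\ell$.
- If $\theta_i=1$, then $L(0)$ is occluded, and $L(y)=R(y)$ for $1\le y\le\ell$.

No dot of the block is paired with a dot outside it. Given $\theta$, the blocks and the remaining dots are therefore independent. The law of block $i$ depends only on $\theta_i$, and the law of the remaining dots does not depend on $\theta$.

Under either value of $\theta_i$, all the dots of block $i$ have a given commonest colour with probability at least $q^{\ell+2}$. So any guess of $\theta_i$ errs with probability at least $q^{\ell+2}/2$. By the product structure, all $k$ guesses are correct with probability at most

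$$(1-q^{\ell+2}/2)^k\le\exp(-kq^{\ell+2}/2).\tag{13}$$

These bounds are averages over $\theta$, so each holds for some fixed scene.

In (i), $kq^\ell\to\infty$, and (13) applies. For (ii), take $\ell=1$. The expected number of wrong sites among the $x_i$ is at least $kq^3/2$.

In (iii), $t+m\le\ell$ for large $P$. At time $t$, the outputs at $x_1,\dots,x_k$ depend on each block only through $L(0),\dots,L(t+1)$ and $R(1),\dots,R(t+m)$. These dots all have the commonest colour with probability at least $q^{t+m+1}$, under either value of the bit. Thus (13) holds with $t+m+1$ in place of $\ell+2$. The assertion follows because $kq^t\to\infty$.

For (iv), choose $n=\lfloor\sqrt N/(2t+m)\rfloor^2$ sites of $\Omega$, spaced $2t+m$ apart. Under either of the scenes $f\equiv0$ and $f\equiv1$, the output of each chosen site at time $t$ is determined by a $(2t+1)\times(2t+m)$ rectangle of dots of $R$. These rectangles are disjoint.

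When such a rectangle has the commonest colour throughout, the site sees the same input under both scenes, so its answer is wrong for at least one of them. Hence, for one of the two scenes, at least $n/2$ sites err independently, each with probability at least $q^{(2t+1)(2t+m)}$. This probability is at least $N^{-(1-\delta)^2-o(1)}$, while $n=N^{1-o(1)}$. ■

## 6. A Latched Form of the Earlier Network.

Rule (2) and rules (4)–(5) are different algorithms, and we do not claim that ours reproduces (2) on the exceptional inputs that satisfy (3). A small change in (2) keeps its guarantee for those inputs and also gives the error bound of Theorem 1(ii).

Start from $C^0$. Keep $C_{x,d}$ on only if it is on already and maximizes $\sum_{y\in N_x}C_{y,d}(t)$ among the cells that are on at $x$. This *latched* rule cannot cycle. Write $\mathcal I(A)=\{x\in A:N_x\subseteq A\}$.

**Proposition 1:** For the latched rule:

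a) If (3) holds, then $x\in V_d$ is right from time $t$ on, provided that $x\notin\mathcal I^t(V_d\cap H_{d'})$ for all $d'\ne d$. This is the erosion bound of [Ma1].

b) For a stereogram of any scene with at most $P$ discontinuities, the expected number of visible sites that are wrong in the limit is at most $MP$.

Proof:

a) We follow the argument of [Ma1]. By induction, the true cells of visible sites stay on. They have eight votes at interior sites, and they win strictly at boundary sites by (3). A false cell in $V_d$ therefore survives a step only if its site is interior and its eight neighbours in the same layer are on.

b) Suppose that $B(x,r)\subseteq V_d$. By induction on $t\le r$, the true cells in $B(x,r-t)$ are on at time $t$, and a false cell $C_{y,d'}$ in that box can be on at time $t$ only if $B(y,t)\subseteq H_{d'}$. A cell that is alone at its site stays on for ever. So $x$ is right in the limit unless $B(x,r)\subseteq H_{d'}$ for some $d'\ne d$.

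By the path argument of Lemma 2, this has probability at most $mq^{(2r+1)^2}$. For $r(x)\ge m$ we may take $r=r(x)-m$. Now sum using (10). ■

The latched rule still loses the corners in the example of Section 3. Exact recovery is what the cells $S_{x,\sigma}$ add.

## 7. Conclusions.

For noise-free random dot stereograms, the convergence of a Winner-take-all network need not rest on a favourable arrangement of the dots. One fixed network of binary cells has the following worst case guarantees:

(i) Its outputs settle in $O(\log P+\sqrt{\log N})$ iterations for every scene. This order is optimal among local networks, and so is the coefficient of $\log P$.

(ii) It makes $O(P)$ errors on average for every scene, which is the best possible order.

(iii) It recovers $\ell$-regular scenes exactly, occlusions included, down to $\ell=h^{-1}\log P+O(\log\log P)$. Below that scale no method can do so for all such scenes.

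We have not treated noisy matches, or exact recovery of oblique and curved boundaries. The constant multiplying $\sqrt{\log N}$ is determined only within a factor of four.
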